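# A Sample-Optimal Locally Private Approximation of the Covariance of a Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many users are needed to learn a Gaussian $\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$ in dimension $d\ge3$ under local differential privacy with $\epsilon\le1$. A $(1\pm\gamma)$-approximation of $\Sigma$ takes $\Theta\big(d^3(\log\kappa+\gamma^{-2})/\epsilon^2\big)$ users. Learning to total variation distance $\alpha$ takes $\Theta\big((d^3\log\kappa+d^4/\alpha^2)/\epsilon^2\big)$ users. Our algorithm asks each user for one bit. Our lower bounds allow approximate privacy and arbitrary interaction. They follow from a general reduction: if the population of an $n$-user protocol is replaced by a random subsample of $m$ points, the protocol still succeeds with probability $\exp(-O(1+n\epsilon^2/m))$. We also show that with $r$ rounds and $d>6r$, the cost of a constant-factor approximation is $\kappa^{2/r}/\epsilon^2$, up to factors polynomial in $d$.

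## 1 Introduction

Whitening, regression and density estimation all need a covariance estimate that is accurate in every direction, including those of small variance. For Gaussian data in $\mathbb R^d$, the empirical covariance of $O(d/\gamma^2)$ points is within a factor of $1\pm\gamma$ of the truth, whatever the condition number.

Privacy makes the condition number matter, because noise calibrated to the largest variance hides the smallest. When a trusted curator holds the data, this cost is well understood. Much less is known in the *local* model, where users randomize their own messages. Univariate Gaussians, and mean estimation with known covariance, have been treated there (see Related Work). To our knowledge, the sample complexity for an unknown, ill-conditioned covariance has remained open.

Two natural estimates disagree. A covariance of condition number $\kappa$ takes about $d^2\log\kappa$ bits to describe, and a user reveals $O(\epsilon^2)$ bits, which gives a lower bound of $d^2\log\kappa/\epsilon^2$ users. Recursive preconditioning with local noise instead spends about $d^3/\epsilon^2$ users on each of $\log\kappa$ scales. A protocol need not work scale by scale: it may learn a few directions very precisely and exploit them to learn the rest, or return to the same users many times. We show that no such strategy saves more than a constant factor.

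**The Local Model.** We use the fully interactive version of the model.

**Definition 1.1.** There are $n$ users, each holding one point. A *protocol* has finitely many rounds. In each round, every user posts a (possibly blank) message from a countable alphabet. The message depends on the user's point and private coins, on public coins, and on the messages of earlier rounds. The *transcript* $\tau$ consists of the public coins and all messages, and the output is a function of $\tau$. The protocol is *$(\epsilon,\delta)$-LDP* if, for all inputs $X,X'$ that differ in one user's point and all sets $E$ of transcripts,
$$\Pr[\tau\in E\mid X]\le e^\epsilon\Pr[\tau\in E\mid X']+\delta .$$
It is *$\epsilon$-LDP* if this holds with $\delta=0$ for every value of the public coins.

The users' points are i.i.d. from an unknown distribution in a given family. A protocol *solves* a task if its output is correct with probability at least $2/3$ for every member of the family. Unless stated otherwise, the family is $\{\mathcal N(0,\Sigma):I\preceq\Sigma\preceq\kappa I\}$. We assume $0<\epsilon\le1$ throughout.

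**Contributions.** First, we give an $\epsilon$-LDP algorithm that returns a $(1\pm\gamma)$-approximation of $\Sigma$ from $O(d^3(\log\kappa+\gamma^{-2})/\epsilon^2)$ users. In each round, fresh users whiten their points by the current estimate and shrink them smoothly into the unit ball. The resulting update contracts the error in expectation from any starting point, and its noiseless version has $\Sigma$ as an exact fixed point. We therefore lose no logarithmic factors to union bounds or clipping.

Our main contribution is the matching lower bound. We show that any protocol can be run on the empirical distribution of only $m$ points and still succeed with probability $\exp(-O(1+n\epsilon^2/m))$ (Theorem 3.6). Now take a Gaussian concentrated near a random subspace of dimension about $2d/3$, and let $m\approx d/3$. These $m$ points miss half of the subspace, and guessing that half succeeds with probability $\kappa^{-\Omega(d^2)}$. Comparing the two probabilities gives $n=\Omega(d^3\log\kappa/\epsilon^2)$. A larger $m$ gives the term in $\gamma$.

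Finally, we consider limited communication. The same bounds hold, with $\epsilon=1$, for one-bit users without privacy. With only $r$ rounds and $d>6r$, the dependence on $\kappa$ is $\kappa^{2/r}$. In that last result the exponent of $\kappa$ is exact, but the dependence on $d$ and $r$ is determined only up to a polynomial.

**Organization.** Section 2 collects notation and standard facts. Section 3.1 gives a one-round baseline, and Section 3.2 states our algorithm and main theorem. Sections 3.3 and 3.4 prove the upper and lower bounds. Section 4 treats limited communication. Deferred proofs appear in Appendix A.

**Related Work.** In the central model, Kamath et al. (2019) introduced recursive private preconditioning for Gaussians. Mahpud and Sheffet (2025) analyzed this recursion for inputs whose points must be shrunk at each level. Our algorithm uses the same whiten-and-shrink step. Under pure central privacy the condition number costs an additive $\tilde O(d^2\log\kappa/\epsilon)$ samples (Hopkins et al., 2023), and under approximate privacy it costs nothing (Aden-Ali et al., 2021; Ashtiani and Liaw, 2022). Our lower bound shows that approximate privacy brings no such saving in the local model.

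In the local model, Gaboardi et al. (2019) and Joseph et al. (2019) estimate univariate Gaussians, for which one or two rounds suffice. Wang and Xu (2020) study PCA through additive estimates of the covariance. Chen et al. (2025) use a locally private matrix iteration to precondition linear regression, with rates that are tight up to polynomial factors in $d$. Our shrinking function is a classical M-estimation weight (Maronna, 1976; Kent and Tyler, 1991). Our randomizer is a public-coin form of the hemisphere mechanism of Duchi et al. (2018).

Most lower bounds for local privacy assume that each user speaks once (Duchi et al., 2018; Acharya et al., 2023). This is a real restriction, as full interaction can save exponentially many users (Joseph et al., 2020). Duchi and Rogers (2019) handle full interaction through communication complexity, using families with independent coordinates. Barnes et al. (2020) bound the Fisher information of a transcript. Our term in $\gamma$ is of the kind such methods give. Applied directly, however, they see a single scale and do not yield the product $d^3\log\kappa$.

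The closest idea to our reduction is to condition on side information that only the analyst sees. It appears in correlation rounding (Raghavendra and Tan, 2012). OpenAI (2026) conditions on an independent projection to prove that noiseless Gaussian regression to accuracy $\eta$ with $o(d^2)$ bits of memory needs $\Omega(d\log(1/\eta))$ samples, strengthening Sharan et al. (2019). Our reduction concerns privacy rather than memory, and it holds for every distribution.

Regarding rounds, Daniely and Feldman (2019) and Dagan and Feldman (2020) show that one round does not suffice to learn halfspaces efficiently. Our multi-round bound uses a two-point calculation, a continuous analogue of the pairwise independence behind the statistical query lower bound for lines (Feldman, 2017).

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. A matrix $H$ is a *$(1\pm\gamma)$-approximation* of $\Sigma$ if $(1-\gamma)\Sigma\preceq H\preceq(1+\gamma)\Sigma$. For a symmetric matrix $A$, we obtain $A_+$ by setting its negative eigenvalues to zero.

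For a distribution $P$, we write $Pf=\mathbb E_{x\sim P}f(x)$. The empirical distribution of a sample $S$ is $P_S$. The law of the transcript of a protocol $\Pi$ on i.i.d. points from $P$ is $\Pi(P)$.

**Fact 2.1 (Rectangle property).** Given the public coins, the probability of a transcript $\tau$ on input $(x_1,\dots,x_n)$ is $\prod_i\varphi_{i,\tau}(x_i)$. Here $\varphi_{i,\tau}(x)$ is the probability that user $i$, holding $x$ and shown the other users' messages in $\tau$, posts the messages that $\tau$ assigns to $i$. Hence the probability of $\tau$ under $\Pi(P)$, given the public coins, is $\prod_iP\varphi_{i,\tau}$. The same holds for prefixes of transcripts.

**Fact 2.2 (Devroye et al., 2018).** For positive definite $\Sigma,\Sigma'$, let $D=\|\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}-I\|_F$. The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ lies between $\frac1{100}\min\{1,D\}$ and $\frac32\min\{1,D\}$.

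**Fact 2.3 (Standard estimates).**

1. A $k\times p$ standard Gaussian matrix has expected spectral norm at most $\sqrt k+\sqrt p$.
2. A ball of radius $\rho$ in $\mathbb R^N$ has volume at most $(2\pi e\rho^2/N)^{N/2}$.
3. For integers $q\ge1$, $\mathbb E(\chi^2_\nu)^q\le(\nu+2q)^q$. Also, $\mathbb E(\chi^2_5)^{-1}=\mathbb E(\chi^2_5)^{-2}=1/3$.

## 3 Technical Analysis

### 3.1 Baseline

We start with a one-round estimator with additive error. Suppose $N$ users hold i.i.d. vectors $u_i$ with $\|u_i\|\le1$. For each user, publicly draw $G_i=(A_i+A_i^T)/2$, where $A_i$ is a $d\times d$ standard Gaussian matrix. The user posts a random bit $B_i\in\{\pm1\}$ with mean $\frac\epsilon3\|u_i\|^2\operatorname{sign}(u_i^TG_iu_i)$. Define
$$\mathrm{Base}(u_1,\dots,u_N)=\frac3\epsilon\sqrt{\frac\pi2}\cdot\frac1N\sum_iB_iG_i .$$

**Lemma 3.1.** This protocol is $\epsilon$-LDP. For every $t\ge0$, with probability at least $1-e^{-t}$,
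$$\|\mathrm{Base}(u_1,\dots,u_N)-\mathbb Euu^T\|\le\frac C\epsilon\sqrt{\frac{d+t}N}.$$
In particular, the expected error is at most $\frac C\epsilon\sqrt{d/N}$.

The proof is a routine net argument and is deferred to Appendix A. Used once, the baseline takes $O(d^3\kappa^2/\epsilon^2)$ users to approximate $\Sigma$ within a constant factor (Theorem 4.3 with $r=1$).

### 3.2 Main Algorithm and Theorem

Let $W\sim\chi^2_d/d$, and define
$$F(s)=\mathbb E\frac{sW}{1+sW},\qquad a=F(1).$$

> **Algorithm 1: LDP Covariance Estimation**
>
> **Input:** parameters $\kappa,\gamma,\epsilon$.
>
> 1. Set $H_0=I$ and $T=\lceil10\ln(20\kappa/\gamma)\rceil$.
> 2. For $t=1,\dots,T$:
>    - Set $\zeta_t=\min\{\frac1{160},\ \frac\gamma{1000}1.05^{T-t}\}$, and take $N_t=\lceil Cd^3/(\epsilon\zeta_t)^2\rceil$ fresh users.
>    - A user holding $x$ computes $y=H_{t-1}^{-1/2}x$ and $u=y/\sqrt{d+\|y\|^2}$.
>    - Set $\hat M_t=\frac da\,\mathrm{Base}(u_1,\dots,u_{N_t})$.
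>    - Set $H_t=\frac12H_{t-1}^{1/2}\big(I+(\hat M_t)_+\big)H_{t-1}^{1/2}$.
> 3. Return $H_T$.

**Theorem 3.2.** There is an absolute constant $c_0>0$ such that the following hold for all $d\ge3$, $\kappa\ge2$, $\epsilon\le1$ and $\gamma,\alpha\in(0,c_0]$. Let
$$n_{\rm spec}=\frac{d^3}{\epsilon^2}\Big(\log\kappa+\frac1{\gamma^2}\Big),\qquad n_{\rm TV}=\frac{d^3}{\epsilon^2}\Big(\log\kappa+\frac d{\alpha^2}\Big).$$

1. Algorithm 1 is $\epsilon$-LDP and takes one bit from each of $O(n_{\rm spec})$ users. It returns a $(1\pm\gamma)$-approximation of $\Sigma$ with probability at least $0.9$. With $\gamma=2\alpha/(3\sqrt d)$, it learns $\mathcal N(0,\Sigma)$ to total variation distance $\alpha$ from $O(n_{\rm TV})$ users.
2. Consider any $n$-user $(\epsilon,\delta)$-LDP protocol with $\delta\le1/(100n^2)$. If it solves $(1\pm\gamma)$-approximation, then $n=\Omega(n_{\rm spec})$. If it solves learning to total variation distance $\alpha$, even with a non-Gaussian output, then $n=\Omega(n_{\rm TV})$.

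### 3.3 Algorithm's Analysis

For positive definite $H$, let $K(H)$ be the least $K\ge1$ such that $\Sigma/K\preceq H\preceq K\Sigma$. Consider one iteration with current estimate $H$, and write
$$\Gamma=H^{-1/2}\Sigma H^{-1/2},\qquad M=\frac da\,\mathbb Euu^T .$$
We first compare $M$, the noiseless version of $\hat M_t$, with $\Gamma$.

**Claim 3.3.** We have $a\ge1/4$. If $s_1I\preceq\Gamma\preceq s_2I$ with $s_1>0$, then
$$\frac{F(s_2)}{as_2}\,\Gamma\preceq M\preceq\frac{F(s_1)}{as_1}\,\Gamma .$$

*Proof.* By Cauchy–Schwarz, $1=(\mathbb EW)^2\le a\,\mathbb E[W(1+W)]=a(2+2/d)\le4a$.

Write $y=\Gamma^{1/2}g$ with $g\sim\mathcal N(0,I)$. Then $uu^T=\Gamma^{1/2}gg^T\Gamma^{1/2}/(d+g^T\Gamma g)$. The denominator lies between $d+s_1\|g\|^2$ and $d+s_2\|g\|^2$. By rotation invariance, $\mathbb E[gg^T/(d+s\|g\|^2)]=\frac{F(s)}{sd}I$, which gives the claim. ∎

**Lemma 3.4.** The noiseless update $H^\circ=\frac12H^{1/2}(I+M)H^{1/2}$ satisfies $K(H^\circ)-1\le\frac89(K(H)-1)$.

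*Proof.* Let $K=K(H)$ and $v=1-1/K$. Then
$$F(K)-a=\mathbb E\frac{(K-1)W}{(1+KW)(1+W)},\qquad a-F(1/K)=\mathbb E\frac{vW}{(1+W/K)(1+W)} .$$
Both quantities are at least $v\,\mathbb E[W/(1+W)^2]$, which is at least $va^2$ by Cauchy–Schwarz. Thus $F(K)/a\ge1+v/4$ and $F(1/K)/a\le1-v/4$.

Since $I/K\preceq\Gamma\preceq KI$ and $H^{1/2}\Gamma H^{1/2}=\Sigma$, Claim 3.3 gives
$$\tfrac1K(1+v/4)\,\Sigma\preceq H^{1/2}MH^{1/2}\preceq K(1-v/4)\,\Sigma .$$
Averaging with $\Sigma/K\preceq H\preceq K\Sigma$ gives $\frac1K(1+v/8)\Sigma\preceq H^\circ\preceq K(1-v/8)\Sigma$. For $v\in[0,1]$ we have $(1+v/8)^{-1}\le1-v/9$. Hence $K(H^\circ)\le K(1-v/9)=K-(K-1)/9$. ∎

*Proof of Theorem 3.2, Item 1.* Each user takes part in one call to the baseline, so the algorithm is $\epsilon$-LDP.

Let $e_t=\|\hat M_t-M\|$ be the error in iteration $t$. By Lemma 3.1 and $a\ge1/4$, a large enough constant in $N_t$ ensures $\mathbb E[e_t\mid H_{t-1}]\le\zeta_t$.

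Since $M\succeq0$, we have $\|(\hat M_t)_+-M\|\le2e_t$. The matrices $I+M$ and $I+(\hat M_t)_+$ both dominate $I$, so each is at most $1+2e_t$ times the other. Therefore $K(H_t)\le(1+2e_t)K(H_{t-1}^\circ)$. Writing $V_t=K(H_t)-1$, Lemma 3.4 and $\zeta_t\le1/160$ give
$$\mathbb EV_t\le\tfrac89(1+2\zeta_t)\,\mathbb EV_{t-1}+2\zeta_t\le0.9\,\mathbb EV_{t-1}+2\zeta_t .$$
As $V_0\le\kappa$,
$$\mathbb EV_T\le0.9^T\kappa+\frac{2\gamma}{1000}\sum_{j\ge0}(0.9\cdot1.05)^j\le\frac\gamma{20}+\frac\gamma{20}.$$
By Markov's inequality, $V_T\le\gamma$ with probability at least $0.9$. In that case $H_T$ is a $(1\pm\gamma)$-approximation.

Finally, $\sum_t\zeta_t^{-2}=O(T+\gamma^{-2})=O(\log\kappa+\gamma^{-2})$, which bounds the number of users. The statement about total variation follows from Fact 2.2. ∎

### 3.4 The Lower Bound

The lower bound rests on the following notion, which does not involve privacy.

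**Definition 3.5.** A task is *$(m,\ell)$-hard* if there is a prior on its family of distributions under which every randomized estimator, given $m$ samples, is correct with probability at most $e^{-\ell}$.

The next theorem turns a private protocol into such an estimator. It holds on any domain.

**Theorem 3.6.** Let $\Pi$ be an $n$-user $(\epsilon,\delta)$-LDP protocol with $\epsilon\le1$ and $\delta\le1/(100n^2)$. Let $P$ be any distribution, and let $E$ be a set of transcripts with $\Pi(P)(E)\ge2/3$. Then for every $m\ge1$,
$$\mathop{\mathbb E}_{S\sim P^m}\big[\Pi(P_S)(E)\big]\ge\exp\Big(-12-\frac{18n\epsilon^2}m\Big).$$

*Proof.* Draw $\tau\sim\Pi(P)$ and $S=(s_1,\dots,s_m)\sim P^m$ independently. Define
$$h_i(x)=\frac{\varphi_{i,\tau}(x)}{P\varphi_{i,\tau}},\qquad a_i=\frac1m\sum_jh_i(s_j),\qquad Z=\prod_ia_i .$$
The denominators are almost surely positive, and $Ph_i=1$. By Fact 2.1, $Z$ is the likelihood ratio of $\Pi(P_S)$ to $\Pi(P)$ at $\tau$. Hence
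$$\mathbb EZ\le1\qquad\text{and}\qquad\mathbb E_S[\Pi(P_S)(E)]\ge\mathbb E[Z\,\mathbf 1_{\tau\in E}].\tag{1}$$

**Clipping.** Fix $i$ and $x$, and consider the law of the transcript when user $i$ holds $x$ and the others draw from $P$. Its likelihood ratio to $\Pi(P)$ is $h_i(x)$. Averaging the privacy inequality shows that it holds in both directions between these two laws. Apply it to the sets $\{h_i(x)>e^\epsilon\}$ and $\{h_i(x)<e^{-\epsilon}\}$, restricted to transcripts of positive likelihood under $\Pi(P)$. This gives
$$\mathbb E_\tau(h_i(x)-e^\epsilon)_+\le\delta,\qquad\mathbb E_\tau(e^{-\epsilon}-h_i(x))_+\le\delta .$$
Let $\tilde h_i$ be $h_i$ clipped to $[e^{-\epsilon},e^\epsilon]$. Set $\tilde a_i=\frac1m\sum_j\tilde h_i(s_j)$ and $\mu_i=P\tilde h_i$. Then
$$\mathbb E|a_i-\tilde a_i|\le2\delta,\qquad\mathbb E|\mu_i-1|\le2\delta .$$

**The cost of one user.** Given $\tau$, the variable $\tilde a_i$ is an average of $m$ i.i.d. terms in $[e^{-\epsilon},e^\epsilon]$. It has mean $\mu_i$ and variance at most $\sinh^2(\epsilon)/m\le1.4\,\epsilon^2/m$. Taylor's theorem on $[1/e,e]$ gives
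$$-\ln\tilde a_i\le-\ln\mu_i-\frac{\tilde a_i-\mu_i}{\mu_i}+\frac{e^2}2(\tilde a_i-\mu_i)^2 .$$
The linear term has mean zero, and $-\ln\mu_i\le e|\mu_i-1|$. Thus $J=-\sum_i\ln\tilde a_i$ satisfies
$$\mathbb EJ\le6n\epsilon^2/m+6n\delta .\tag{2}$$

**From expectation to probability.** Let $\mathcal G$ be the event that $\sum_i|a_i-\tilde a_i|\le1/(2e)$. By Markov's inequality, $\Pr[\mathcal G^c]\le4en\delta\le0.11/n$. On $\mathcal G$ we have $\sum_i|a_i/\tilde a_i-1|\le1/2$, and so $Z\ge e^{-J}/2$.

The negative part of $J$ is therefore at most $e^{-J}\le2Z$ on $\mathcal G$, and it is always at most $n$. By (1), its expectation is at most $2.11$. Together with (2), this gives
$$\mathbb E\max\{J,0\}\le R:=6n\epsilon^2/m+3 .$$
Hence $\Pr[J>3R]\le1/3$. The events $\tau\in E$, $\mathcal G$ and $J\le3R$ hold together with probability at least $\frac23-0.11-\frac13>0.2$. So $\mathbb E[Z\mathbf 1_{\tau\in E}]\ge0.1\,e^{-3R}$, and (1) completes the proof. ∎

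**Corollary 3.7.** If a task is $(m,\ell)$-hard with $\ell\ge24$, then every protocol as in Theorem 3.6 that solves it has $n\ge m\ell/(36\epsilon^2)$.

*Proof.* Given $S$, run the protocol on $n$ independent draws from $P_S$. For each $P$ in the family, apply Theorem 3.6 to the transcripts whose output is correct for $P$. Averaging over the prior gives $\ell\le12+18n\epsilon^2/m$. ∎

It remains to show that our two tasks are hard. Say that a task has *diameter $\rho$* if any two covariances $\Sigma,\Sigma'$ that share a correct answer satisfy
$$\Sigma\preceq2\Sigma'\qquad\text{and}\qquad\|\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}-I\|_F\le\rho .\tag{3}$$
For $\gamma\le1/3$, the task of $(1\pm\gamma)$-approximation has diameter $3\gamma\sqrt d$. For $\alpha<1/200$, learning to total variation distance $\alpha$ has diameter $200\alpha$, by the triangle inequality and Fact 2.2.

Both hardness proofs use the same family. Let $p=2\lfloor d/3\rfloor$ and $k=d-p$, so that $p\ge2d/5$ and $k\ge d/3$. For $\Theta\in\mathbb R^{k\times p}$ and $\sigma\in(0,1]$, consider the vector $(z,\Theta z+\sigma w)$, where $z$ and $w$ are independent standard Gaussians. Its covariance is
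$$\Sigma_\Theta=L_\Theta\begin{pmatrix}I&0\\0&\sigma^2I\end{pmatrix}L_\Theta^T,\qquad L_\Theta=\begin{pmatrix}I&0\\\Theta&I\end{pmatrix},\qquad\|L_\Theta^{\pm1}\|\le1+\|\Theta\| .\tag{4}$$

The prior draws the entries of $\Theta$ independently from $\mathcal N(0,\beta^2/d)$, conditioned on $\|\Theta\|\le3\beta$. We call such a $\Theta$ *admissible*. By Fact 2.3, the conditioning event has probability at least $1/2$. So it suffices, at the cost of a factor of $2$, to bound under the unconditioned prior the probability that $\Theta$ is admissible and the answer is correct. If $(1+3\beta)^4/\sigma^2\le\kappa$, then one fixed rescaling places every admissible $\Sigma_\Theta$ between $I$ and $\kappa I$. We leave this rescaling implicit.

**Lemma 3.8.** There is a constant $\kappa_0$ such that for $\kappa\ge\kappa_0$, every task of finite diameter is $(m,\ell)$-hard with $m=p/2$ and $\ell=\frac14km\ln\kappa\ge24$.

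*Proof.* Take $\beta=1$ and $\sigma=16/\sqrt\kappa$. Suppose that admissible $\Theta,\Theta'$ share a correct answer. For a unit vector $v$, the functional $(z,y)\mapsto v^T(y-\Theta'z)$ has variance $\sigma^2$ under $\Theta'$, and variance $\sigma^2+\|(\Theta-\Theta')^Tv\|^2$ under $\Theta$. So (3) implies $\|\Theta-\Theta'\|\le\sigma$.

Let $z_1,\dots,z_m$ be the first blocks of the samples. Let the columns of $U\in\mathbb R^{p\times m}$ be an orthonormal basis of the orthogonal complement of their span. Given the samples, $\Theta U$ still has $km$ independent $\mathcal N(0,1/d)$ entries. Given also the estimator's answer, correctness confines $\Theta U$ to a Frobenius ball of radius $\sigma\sqrt m$. Multiplying the maximal density by the volume of this ball, the success probability is at most
$$2\Big(\frac d{2\pi}\Big)^{km/2}\Big(\frac{2\pi e\sigma^2}k\Big)^{km/2}\le2(3\sigma)^{km}=2\Big(\frac{48}{\sqrt\kappa}\Big)^{km}.$$
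For large $\kappa_0$, this is at most $e^{-\ell}$, and $\ell\ge24$. ∎

**Lemma 3.9.** There is a constant $c_1>0$ such that for $\kappa\ge2$, every task of diameter $\rho\le\sqrt{c_1d}$ is $(m,\ell)$-hard with $m=\lfloor c_1d^2/\rho^2\rfloor$ and $\ell=24kp$.

*Proof.* Take $\beta=1/18$ and $\sigma=1$, and note that $(7/6)^4\le2$. The matrix $L_{\Theta'}^{-1}$ whitens $\Sigma_{\Theta'}$, and $L_{\Theta'}^{-1}\Sigma_\Theta L_{\Theta'}^{-T}$ has off-diagonal block $\Theta-\Theta'$. By (3), the admissible $\Theta$ for which a given answer is correct therefore lie in a Frobenius ball of radius $\rho$.

Let $N=kp$, which is even and at least $2d^2/15$. Given $m$ samples, the rows of $\Theta$ are independent Gaussians with precision matrix $Q=324d\,I+\sum_jz_jz_j^T$. The posterior density is thus at most
$$(2\pi)^{-N/2}(\det Q)^{k/2}\le\Big(\frac{\operatorname{tr}Q}{2\pi p}\Big)^{N/2}.$$
The variable $\operatorname{tr}Q/p$ is distributed as $324d+\chi^2_{pm}/p$. By Fact 2.3 and Minkowski's inequality, its $L^{N/2}$ norm is at most $324d+m+k$. This is at most $326m$, because $m\ge d$. The success probability is therefore at most
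$$2\Big(\frac{326\,e\,m\rho^2}N\Big)^{N/2}\le2(7000c_1)^{N/2}.$$
For $c_1=e^{-50}/7000$, this is at most $e^{-24N}$. ∎

*Proof of Theorem 3.2, Item 2.* Choose $c_0$ small enough that both tasks have diameter $\rho\le\sqrt{c_1d}$. Lemma 3.9 and Corollary 3.7 give $n\ge cd^4/(\rho\epsilon)^2$. This is $\Omega(d^3/(\gamma\epsilon)^2)$ for the first task and $\Omega(d^4/(\alpha\epsilon)^2)$ for the second. If $\kappa<\kappa_0$, these bounds already dominate $d^3\log\kappa/\epsilon^2$ up to a constant. If $\kappa\ge\kappa_0$, then Lemma 3.8 and Corollary 3.7 also give $n\ge cd^3\log\kappa/\epsilon^2$. ∎

## 4 Applications: Limited Communication

### 4.1 One-Bit Users and Noiseless Regression

Call a protocol *one-bit* if each user posts a single bit, once, with no privacy requirement. Algorithm 1 is such a protocol, and it is optimal among them.

**Claim 4.1.** Corollary 3.7 holds for one-bit protocols with $\epsilon$ replaced by $1$. Hence so does Item 2 of Theorem 3.2.

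The proof replaces empirical frequencies by add-one estimates and is deferred to Appendix A. The reduction also applies to regression.

**Corollary 4.2.** Let $d\ge2$. Suppose users hold $(z,\langle\theta,z\rangle)$, where $z\sim\mathcal N(0,I_d)$ and $\|\theta\|\le1$. For $\eta$ below an absolute constant, estimating $\theta$ within distance $\eta$ requires $\Omega(d^2\log(1/\eta)/\epsilon^2)$ users under $(\epsilon,\delta)$-LDP with $\delta\le1/(100n^2)$. It requires $\Omega(d^2\log(1/\eta))$ users in a one-bit protocol.

*Proof.* Draw $\theta\sim\mathcal N(0,I/(2d))$, so that $\|\theta\|\le1$ with probability at least $1/2$, and let $m=\lfloor d/2\rfloor$. Given $m$ samples, the component of $\theta$ orthogonal to their covariates keeps its Gaussian law, in dimension $N=d-m\ge d/2$. Any ball of radius $\eta$ has probability at most $(2ed\eta^2/N)^{N/2}\le(4\eta)^N$ under this law. Conditioning the prior on $\|\theta\|\le1$ costs a factor of $2$. The task is thus $(m,\Omega(d\log(1/\eta)))$-hard, and Corollary 3.7 and Claim 4.1 apply. ∎

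### 4.2 Protocols with Few Rounds

Algorithm 1 uses $O(\log\kappa)$ rounds for constant $\gamma$. We now quantify the cost of using fewer, already for the task of *preconditioning*: output $H$ with $\Sigma\preceq H\preceq8\Sigma$.

**Theorem 4.3.** Let $\kappa\ge9$, and let $n_r$ be the least number of users with which an $r$-round $\epsilon$-LDP protocol solves preconditioning. Then:

1. $n_r\le Crd^2(d+\log r)\,\kappa^{2/r}/\epsilon^2$.
2. If $d\ge6r+1$, then $n_r\ge c\,\kappa^{2/r}/(r^{11}\epsilon^2)$.
3. If $d\ge7$, then $n_r\ge c\,\kappa^{1/r}/(r\epsilon^2)$.

In particular, for $d\ge7$, a protocol with $\mathrm{poly}(d,\log\kappa)/\epsilon^2$ users needs $\Omega(\log\kappa/\log(d\log\kappa))$ rounds.

The lower bounds hide a scale $\lambda$, uniform on $\{1,3\}$, behind $r$ random matrices. The first lemma below bounds what a protocol learns about $\lambda$ if each round can expose only one more matrix. The second shows that a fixed query barely notices small displacements from a random subspace. Both are proved in Appendix A.

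**Lemma 4.4.** Let $\Theta_1,\dots,\Theta_r,\lambda$ be independent. Let the distribution $P$ depend on all of them, and let $P_j$ depend only on $\Theta_1,\dots,\Theta_j$. Suppose that for every $j$, every value of $\Theta_{<j}$, and every $\psi:\mathbb R^d\to[0,1]$,
$$\mathbb E\big[(P\psi-P_j\psi)^2\mid\Theta_{<j}\big]\le\Delta .$$
Then, given all the $\Theta_j$ and the transcript of an $r$-round, $n$-user $\epsilon$-LDP protocol run on $P$, no rule guesses $\lambda$ with probability above $\frac12+C\sqrt{nr\epsilon^2\Delta}$.

**Lemma 4.5.** Let $\Theta$ be a $k\times6$ standard Gaussian matrix. Let $(z,Y)\in\mathbb R^6\times\mathbb R^k$ be independent of $\Theta$, with $z\sim\mathcal N(0,I_6)$. For $\psi$ with values in $[0,1]$, put
$$D(\Theta)=\mathbb E_{z,Y}\big[\psi(z,\Theta z+Y)-\psi(z,\Theta z)\big].$$
Then $\mathbb ED^2\le C\,\mathbb E\|Y\|^2$. If $Y$ is symmetric given $z$, then also $\mathbb ED^2\le C\,\mathbb E\|Y\|^4$.

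*Proof of Theorem 4.3.*

**Item 1.** Start from $H_0=\kappa I$, and let $\zeta=\kappa^{-1/r}/4$. In each round, compute $\hat M_t$ as in Algorithm 1 from $\lceil Cd^2(d+\ln(10r))/(\epsilon\zeta)^2\rceil$ fresh users. Set $H_t=H_{t-1}^{1/2}(\hat M_t+\zeta I)H_{t-1}^{1/2}$, and abort if this is not positive definite. By Lemma 3.1, with probability at least $0.9$ every round has $\|\hat M_t-M\|\le\zeta$.

If $H_{t-1}\succeq\Sigma$, then $\Gamma\preceq I$, so Claim 3.3 and $F(s)\le s$ give $\Gamma\preceq M\preceq4\Gamma$. Hence $\Sigma\preceq H_t\preceq4\Sigma+2\zeta H_{t-1}$. By induction,
$$\Sigma\preceq H_r\preceq\Big(4\sum_{j=0}^{r-1}2^{-j}+2^{-r}\Big)\Sigma\preceq8\Sigma .$$

**Setup for the lower bounds.** Users can append independent Gaussian coordinates, so it suffices to treat $d=6r+1$ in Item 2 and $d=7$ in Item 3. Let $\Lambda=50r$ in Item 2 and $\Lambda=31$ in Item 3. Put $s=3\Lambda^2\kappa^{-1/(2r)}$, and assume for now that $s\le1/2$. We construct Gaussians with two properties:

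- With probability at least $0.99$, the covariance has its eigenvalues in $[(s/\Lambda)^{2r},9\Lambda^{2r}]$. A fixed rescaling maps this interval into $[1,\kappa]$.
- A linear functional determined by the $\Theta_j$ has variance $\lambda^2\in\{1,9\}$.

Given the $\Theta_j$, a correct preconditioner then determines $\lambda$. So $\lambda$ can be guessed with probability at least $0.66$, and Lemma 4.4 gives
$$n_r\ge c/(r\epsilon^2\Delta).\tag{5}$$

If $s>1/2$, we use $P=\mathcal N(0,\lambda^2I)$, $P_j=\mathcal N(0,I)$ and $\Delta=1$ instead. Then (5) already implies the claimed bounds, since $\kappa^{1/r}\le C\Lambda^4$.

**Item 2.** Let $Y_r=\lambda w$ with $w\sim\mathcal N(0,1)$. For $j=r,\dots,1$, let
$$Y_{j-1}=(z_j,\ \Theta_jz_j+sY_j),$$
where $z_j\sim\mathcal N(0,I_6)$ and $\Theta_j$ is a standard Gaussian matrix with six columns. Let $P$ be the law of $Y_0$ given the matrices and $\lambda$. Let $P_j$ be its law when $Y_j$ is replaced by $0$.

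The matrices have at most $18r^2$ entries in total. By Markov's inequality, with probability at least $0.99$ they all satisfy $1+\|\Theta_j\|\le\Lambda$. Applying the norm bound in (4) at each of the $r$ levels gives the first property. The second holds because $Y_r$ is a linear function of $Y_0$ determined by the matrices.

Fix $\Theta_{<j}$ and average over $z_1,\dots,z_{j-1}$. This turns a function of $Y_0$ into a function of $Y_{j-1}$. Apply the symmetric case of Lemma 4.5 with $Y=sY_j$, conditionally on $\Theta_{>j}$ and $\lambda$. Over all the randomness, $\|Y_{j-1}\|_{L^4}\le C\sqrt r+\frac12\|Y_j\|_{L^4}$, so $\mathbb E\|Y_j\|^4\le Cr^2$ for every $j$. We may therefore take $\Delta=Cr^2s^4\le Cr^{10}\kappa^{-2/r}$ in (5).

**Item 3.** Let each $\Theta_j$ be a standard Gaussian $1\times6$ matrix, and let $P$ be the law of
$$\Big(z,\ \sum_{l=1}^rs^{l-1}\Theta_lz+s^r\lambda w\Big).$$
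Let $P_j$ keep only the terms $l\le j$ and drop $s^r\lambda w$. Since $\mathbb E\|\sum_ls^{l-1}\Theta_l\|^2\le8$, this norm is at most $30$ with probability at least $0.99$. Both properties now follow from (4).

Given $\Theta_{<j}$, the sample is a fixed function of $(z,\Theta_jz+Y)$, where
$$Y=\sum_{l>j}s^{l-j}\Theta_lz+s^{r-j+1}\lambda w,\qquad\mathbb EY^2\le Cs^2 .$$
By Lemma 4.5, applied conditionally on $\Theta_{>j}$ and $\lambda$, we may take $\Delta=Cs^2\le C\kappa^{-1/r}$ in (5). ∎

## Appendix A: Missing Proofs

**Proof of Lemma 3.1.** The probabilities of a given bit under two inputs have ratio at most $\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon\le e^\epsilon$. This proves privacy.

Each $G_i$ is a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. Since $u^TGu=\langle G,uu^T\rangle$ and $\|uu^T\|_F=\|u\|^2$,
$$\mathbb E_G\big[\|u\|^2\operatorname{sign}(u^TGu)\,G\big]=\sqrt{2/\pi}\;uu^T .$$
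So the estimator is unbiased.

For a fixed unit vector $v$, the variables $v^TB_iG_iv$ are independent, and their absolute values are distributed as $|\mathcal N(0,1)|$. They are therefore sub-Gaussian with a constant parameter. Their average deviates from its mean by more than $C\sqrt{t'/N}$ with probability at most $2e^{-t'}$. The unit sphere has a $1/4$-net of size at most $9^d$, and every symmetric $A$ satisfies $\|A\|\le2\max_v|v^TAv|$ over such a net. A union bound with $t'=t+3d$ gives the tail bound. Integrating it gives the bound on the expectation. ∎

**Proof of Claim 4.1.** Let $\psi_t(x)$ be the probability that the $t$-th speaker posts $1$ when holding $x$, given the transcript so far, and let $p_t=P\psi_t$. Given $S=(s_1,\dots,s_m)$, define a transcript law $Q_S$ that posts $1$ with probability
$$q_t=\frac{1+\sum_j\psi_t(s_j)}{m+2}.$$
When the transcript is drawn from $\Pi(P)$, the function $\psi_t$ is independent of $S$. The sum $\sum_j\psi_t(s_j)$ is then a conditional expectation of a $\mathrm{Bin}(m,p_t)$ variable. By Jensen's inequality,
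$$\mathbb E_S\frac{p_t}{q_t}\le p_t(m+2)\,\mathbb E\frac1{1+\mathrm{Bin}(m,p_t)}\le\frac{m+2}{m+1}.$$
The same bound holds for $(1-p_t)/(1-q_t)$. By concavity of the logarithm and the chain rule, $\mathbb E_S\,\mathrm{KL}(\Pi(P)\,\|\,Q_S)\le n/m$. By convexity, the same bound holds for $Q=\mathbb E_SQ_S$.

If $\Pi(P)(E)\ge2/3$, data processing gives $n/m\ge\frac23\ln(1/Q(E))-\ln2$. Hence $Q(E)\ge\exp(-12-18n/m)$. Since $Q_S$ can be sampled from $S$ alone, the proof of Corollary 3.7 applies. ∎

**Proof of Lemma 4.4.** Fix the public coins. Let $\varphi_{i,j}$ be the factor of user $i$ in Fact 2.1 for the first $j$ rounds, with $\varphi_{i,0}=1$. It depends on the first $j-1$ rounds and on the message of user $i$ in round $j$. Summing it over that message gives $\varphi_{i,j-1}$. On prefixes of positive probability, privacy gives $\sup\varphi_{i,j}\le e^\epsilon\inf\varphi_{i,j}$.

Under $P$, the messages of round $j$ are independent given the past, and the message of user $i$ has probability $P\varphi_{i,j}/P\varphi_{i,j-1}$. Define a *simulated* transcript by using $P_j\varphi_{i,j}/P_j\varphi_{i,j-1}$ instead. Its first $j$ rounds depend on the parameters only through $\Theta_{\le j}$. In particular, $\lambda$ is independent of the matrices and the simulated transcript taken together.

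Consider one message, and let
$$\xi=\ln\frac{P_j\varphi_{i,j}}{P\varphi_{i,j}}-\ln\frac{P_j\varphi_{i,j-1}}{P\varphi_{i,j-1}}$$
be the log-ratio of its simulated probability to its true probability. Then $|\xi|\le2\epsilon\le2$ and $\mathbb E_{\rm sim}e^{-\xi}=1$. This message therefore contributes
$$\mathbb E_{\rm sim}\,\xi=\mathbb E_{\rm sim}[\xi+e^{-\xi}-1]\le2\,\mathbb E_{\rm sim}\,\xi^2$$
to the KL divergence of the simulated joint law from the true one.

Write each of the two factors as $\varphi=(\inf\varphi)(1+(e^\epsilon-1)\psi)$, where $\psi$ has values in $[0,1]$. Then
$$|\ln(P_j\varphi/P\varphi)|\le2\epsilon\,|P\psi-P_j\psi| .$$
The simulated probability of the message is at most $e^{2\epsilon}\varphi_{i,j}(0)/\varphi_{i,j-1}(0)$. So at the cost of a factor $e^2$ in $\mathbb E_{\rm sim}\xi^2$, we may draw this message as if the user held the point $0$. The two functions $\psi$ are then independent of $(\Theta_{\ge j},\lambda)$ given $\Theta_{<j}$, and the hypothesis gives $\mathbb E_{\rm sim}\xi^2\le C\epsilon^2\Delta$.

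Summing over the $nr$ messages bounds the divergence by $Cnr\epsilon^2\Delta$. Pinsker's inequality and an average over the public coins complete the proof. ∎

**Proof of Lemma 4.5.** Let $(z',Y')$ be an independent copy of $(z,Y)$. Let $v,v'$ be the basis of $\operatorname{span}(z,z')$ dual to $z,z'$, so that $v^Tz=v'^Tz'=1$ and $v^Tz'=v'^Tz=0$. Fix $z,Y,z',Y'$, and put $\Psi(\Theta)=\psi(z,\Theta z)\,\psi(z',\Theta z')$. Then
$$f(t,t'):=\mathbb E_\Theta\big[\psi(z,\Theta z+tY)\,\psi(z',\Theta z'+t'Y')\big]=\mathbb E_\Theta\,\Psi(\Theta+tYv^T+t'Y'v'^T).$$
The right side integrates a function with values in $[0,1]$ against a shifted Gaussian density. Differentiating the density, which involves only a two-dimensional space of directions, gives for $q\in\{1,2\}$
$$|\partial_t^q\partial_{t'}^qf|\le C\big(\|Y\|\,\|v\|\,\|Y'\|\,\|v'\|\big)^q .$$

Expanding the square gives $\mathbb ED^2=\mathbb E[f(1,1)-f(1,0)-f(0,1)+f(0,0)]$. This is at most $\mathbb E\sup|\partial_t\partial_{t'}f|$.

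In the symmetric case,
$$D=\tfrac12\,\mathbb E_{z,Y}\big[\psi(z,\Theta z+Y)+\psi(z,\Theta z-Y)-2\psi(z,\Theta z)\big].$$
So $4\,\mathbb ED^2$ is the expected second central difference of $f$ in both variables, which is at most $\mathbb E\sup|\partial_t^2\partial_{t'}^2f|$.

Finally, $\|v'\|^{-1}$ is the distance from $z'$ to the line spanned by $z$. Hence $\|v'\|^{-2}\sim\chi^2_5$, independently of $(z,Y)$. The same holds with primed and unprimed variables exchanged. By Cauchy–Schwarz and Fact 2.3,
$$\mathbb E\big[(\|Y\|\,\|v'\|)^q(\|Y'\|\,\|v\|)^q\big]\le\mathbb E\|Y\|^{2q}\cdot\mathbb E(\chi_5^2)^{-q}=\tfrac13\,\mathbb E\|Y\|^{2q}.$$
Taking $q=1$ and $q=2$ proves the two bounds. ∎
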